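# The Growth Rates of Positive Grammars over Unconventional String Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Payne (2024) learns positive and negative grammars over phonological features with one algorithm, by requiring every element of a grammar to have exactly the same size $k$. We ask what it costs to choose $k$ larger than the language needs. For negative grammars the cost is polynomial in $k$. The smallest positive grammar instead has size $\lambda^{k+o(k)}$ for a number $\lambda>1$, unless it too is polynomial. Under the precedence model, we show that $\lambda$ is one of finitely many rational numbers determined by the feature system. Under the successor model, every feature system with $q$ segments realizes every $\lambda\in[1,q)$ that is computable in sublinear space. Thus a single binary feature suffices for a Strictly Local language whose smallest positive grammars have size $\Theta((\pi/2)^k)$. We also prove that $\lambda$ can be approximated to any precision and that $\lambda=1$ is decidable, but that $\lambda=3/2$ is undecidable.

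## 1 Introduction

In an **unconventional string model**, a position is described by features that different segments may share (Strother-Garcia et al., 2016). One underspecified substructure can then stand for many strings. Chandlee et al. (2019) learn **negative grammars**, which list banned substructures of size at most $k$. Payne (2024) extends their learner to **positive grammars**, which list allowed substructures, by fixing the size at exactly $k$. Payne proves that negative grammars lose no expressive power under this restriction, and argues that converting between the two polarities is expensive.

A learner, however, is rarely told the least $k$ that suffices. Suppose that the language stays fixed while $k$ grows. A short ban can simply be padded with empty positions. A short permission cannot, since each element of a positive grammar must vouch for all $k$ positions at once. How fast does the smallest positive grammar grow?

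Earlier work suggests a tame answer. Over conventional models the positive grammar lists the allowed $k$-factors (Heinz, 2010), whose growth rate is an algebraic integer (see Lind, 1984). Louidor et al. (2013) study the *largest* product set of words inside a Strictly Local language, and show that its growth rate is a root of an integer (see also Meyerovitch and Pavlov, 2014). Our question concerns the *fewest* product sets that cover the language. With one feature, this is the cost of converting a translation-invariant CNF formula into DNF. Miltersen et al. (2005) bound the worst case of CNF-to-DNF conversion, but we know of no work on which rates a fixed local constraint can have. Arbitrary computable growth rates are familiar from local constraints in two or more dimensions, where the patterns can draw the run of a Turing machine (Hochman and Meyerovitch, 2010).

In this paper, we show that underspecification produces a similar richness on strings, and that whether it does so depends on the order relation. Precedence yields only rational rates. Successor yields every algebraic number in the possible range, along with transcendental numbers such as $\pi/2$ and $e/2$. §2 gives preliminaries and §3 expresses grammar size as a covering problem. §4 proves that the rate exists under both models and determines it for precedence. §5 states the main results for successor, which are proved in §6. §7 works through Samala sibilant harmony, and §8 draws a consequence for learning.

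## 2 Preliminaries

### 2.1 Features and Natural Classes

Throughout, $\Sigma$ is an alphabet of $q\ge2$ segments. Each segment has the value $+$ or $-$ for each of finitely many features, and distinct segments differ in some feature. A **bundle** is a set of feature values that is borne by at least one segment. The set of segments bearing it is a **natural class**. In particular, $\Sigma$ and all singletons are natural classes.

Some natural class has exactly two members. Indeed, take a minimal natural class with at least two members. A feature that is not constant on it splits it into two smaller natural classes, which must be singletons. We fix such a class and call its segments $\mathtt0$ and $\mathtt1$.

### 2.2 Grammars and Their Languages

Following the count in Payne (2024, §4.3), a **$k$-subfactor** is a sequence of $k$ bundles. Thus features may be underspecified, but the order of the positions may not. The **box** of a subfactor is the set $N_1\cdots N_k\subseteq\Sigma^k$, where $N_i$ is the class of its $i$th bundle. A grammar of **width** $k$ is a set of $k$-subfactors.

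The $k$-factors of a word are its substrings of length $k$ under the **successor** model, and its subsequences of length $k$ under the **precedence** model. A positive grammar accepts a word if each of the word's $k$-factors lies in one of the grammar's boxes. A negative grammar accepts it if none does. The resulting languages are **Strictly Local** (SL) under successor and **Strictly Piecewise** (SP) under precedence. They are closed under substrings and subsequences, respectively.

Since words shorter than $k$ are accepted vacuously, we say that a grammar of width $k$ **defines** $L$ if it agrees with $L$ on all words of length at least $k$.

### 2.3 Computing with Real Numbers

**Definition 1** (Sublinear Space)**.** A real number $\alpha$ is **computable in sublinear space** if some Turing machine, on input $1^n$, uses $o(n)$ work cells and prints on a write-only tape an integer $z$ with $|\alpha-z2^{-n}|\le2^{-n}$.

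Williams (2025) proves that multitape time $t(n)\ge n$ can be simulated in space $O(\sqrt{t(n)\log t(n)})$. Hence Definition 1 covers every number that can be approximated to $n$ bits in time $O(n^{3/2})$. These include the real algebraic numbers, by Newton's method, as well as $\pi$ and $e$ (Brent, 1976).

Iterated addition, iterated multiplication and division of binary integers can be carried out in logarithmic space (Chiu et al., 2001; Hesse et al., 2002). It follows that the numbers of Definition 1 are closed under the field operations.

## 3 Boxes and Covers

**Definition 2** (Cover Numbers)**.** For $X\subseteq\Sigma^k$, let $\mathrm{cov}(X)$ be the least number of boxes whose union is $X$. Let $\mathrm{cov}^*(X)$ be the least total of nonnegative weights on the boxes inside $X$ such that the boxes containing any one word of $X$ weigh at least 1.

A **packing** of $X$ is a nonnegative weighting of its words that gives every box inside $X$ weight at most 1. By linear programming duality, $\mathrm{cov}^*(X)$ is also the greatest total weight of a packing.

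**Lemma 1** (Cover Arithmetic)**.** *Let $X\subseteq\Sigma^k$ and $Y\subseteq\Sigma^l$.*

1. $\mathrm{cov}^*(X)\le\mathrm{cov}(X)\le(1+k\ln q)\,\mathrm{cov}^*(X)$.
2. *Both numbers are subadditive under union. Neither increases when we keep only the words with a given segment in a given position, or when we delete a position from every word.*
3. $\mathrm{cov}(XY)\le\mathrm{cov}(X)\,\mathrm{cov}(Y)$ *and* $\mathrm{cov}^*(XY)=\mathrm{cov}^*(X)\,\mathrm{cov}^*(Y)$.

*Proof.* Lovász (1975) shows that, for covers by sets of size at most $d$, the integral optimum is at most $1+\ln d$ times the fractional one. This gives (1). For (2), covers of two sets combine into a cover of their union, and each of the other operations turns a box into a box or the empty set. For (3), the boxes inside $XY$ are the products of a box inside $X$ with a box inside $Y$. Hence covers, fractional covers and packings can all be multiplied. □

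Let $L$ be the language of a grammar of width $r$, and write $L_k=L\cap\Sigma^k$. For $k\ge r$, a positive grammar of width $k$ defines $L$ exactly when the union of its boxes is $L_k$.

**Definition 3** (Growth Rate)**.** The size of the smallest positive grammar of width $k$ for $L$ is $p_L(k)=\mathrm{cov}(L_k)$. The **rate** of an infinite language $L$ is
$$\lambda(L)=\lim_{k\to\infty}p_L(k)^{1/k}.$$

The corresponding question for negative grammars is easy. Padding a negative grammar $G$ of width $r$ with empty bundles gives one of width $k$ with at most $(k-r+1)|G|$ elements under successor, and at most $\binom kr|G|$ under precedence. So $\lambda(L)$ is also the exact exponential cost of converting the negative grammars of $L$ into positive ones.

## 4 Growth Rates under the Two Models

### 4.1 The Precedence Model

**Theorem 1.** *Every infinite SP language $L$ has a rate, and $p_L(k)\le k^{O(1)}\lambda(L)^k$. The rates that occur are exactly the numbers $\mathrm{cov}^*(A)$ with $\emptyset\ne A\subseteq\Sigma$.*

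The proof is given in Appendix A. These finitely many numbers are rational, being values of linear programs with integer data. With one feature they all equal 1.

### 4.2 The Successor Model

**Theorem 2.** *Every infinite SL language $L$ has a rate $\lambda(L)\in[1,q)$. From a grammar for $L$, one can compute $\lambda(L)$ to any precision and decide whether $\lambda(L)=1$. If $\lambda(L)=1$, then $p_L$ is bounded by a polynomial.*

*Proof.* Let the grammar have width $r$. Words of $L_{n+r}$ correspond to walks of length $n$ in the graph whose vertices are $V=L_r$ and whose edges are $L_{r+1}$. For $x,y\in V$, let $W_{xy}(n)$ consist of the words of $L_{n+r}$ that begin with $x$ and end with $y$. Let $T(n)$ and $T^*(n)$ be the matrices with entries $\mathrm{cov}(W_{xy}(n))$ and $\mathrm{cov}^*(W_{xy}(n))$.

Gluing $W_{xy}(n)$ to $W_{yz}(n')$ along $y$ gives exactly those words of $W_{xz}(n+n')$ that have $y$ in positions $n+1,\dots,n+r$. Lemma 1 therefore gives the entrywise inequalities
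$$T(n+n')\le T(n)\,T(n'),\qquad T^*(n+n')_{xz}\ge T^*(n)_{xy}\,T^*(n')_{yz}.\tag{1}$$

**(Existence)** Let $S(n)\ge1$ be the sum of the entries of $T(n)$. Then $S$ is submultiplicative, and $p_L(n+r)\le S(n)\le|V|^2p_L(n+r)$. By Fekete's lemma, the rate exists and equals $\lambda=\inf_nS(n)^{1/n}\ge1$. If $L_r=\Sigma^r$, then $\lambda=1$. Otherwise $\lambda\le(q^r-1)^{1/r}<q$.

**(Approximation)** Let $\mu$ be the supremum of $(T^*(n)_{xx})^{1/n}$ over $x\in V$ and $n\ge1$. The graph has a cycle, so $\mu\ge1$. The second inequality in (1) gives $\mu\le\lambda$.

By the first inequality, $\lambda^n$ is at most the spectral radius of $T(n)$. This matrix is block triangular with respect to the strongly connected components of the graph. Hence $\lambda^n\le|V|\,T(n)_{xy}$ for some $x,y$ in the same component. There is a walk from $y$ back to $x$ of length $j<|V|$, so $T^*(n)_{xy}\le T^*(n+j)_{xx}\le\mu^{n+|V|}$. Thus
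$$\lambda^n\le|V|\,\bigl(1+(n+r)\ln q\bigr)\,\mu^{n+|V|}$$
for every $n$, and $\lambda=\mu$. We can therefore enumerate both upper and lower bounds converging to $\lambda$.

**(Rate One)** A nonempty set has $\mathrm{cov}^*\le1$ exactly when it is a box. Since $\lambda=\mu$, we have $\lambda=1$ exactly when every nonempty $W_{xx}(n)$ is a box.

Suppose that this holds. Cut any walk at its last visit to its first vertex, take the next edge, and repeat. The walk splits into at most $|V|$ closed walks joined by single edges. There are $O(n^{|V|})$ choices of their base vertices and lengths, and each choice describes one box. So $p_L$ is polynomially bounded.

Finally, a nonempty set $X$ is a box exactly when it contains every word $w$ with the following property: for each position and each feature, some word of $X$ agrees with $w$ on that feature in that position. The claim that this holds for every $W_{xx}(n)$ is a monadic second-order sentence about finite linear orders, with words encoded as tuples of sets of positions. Validity of such sentences is decidable (Büchi, 1960). □

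## 5 The Realization Problem

Theorem 2 confines the rates of SL languages to the computable numbers in $[1,q)$. Our main result says that every number in this interval that is cheap enough to compute does occur, whatever the features are.

**Theorem 3.** *Fix any feature system with $q\ge2$ segments. For every $\lambda\in[1,q)$ that is computable in sublinear space, there is an SL language $L$ with $p_L(k)=\Theta(\lambda^k)$.*

With one feature, boxes are conjunctions of literals. So there is, for example, a fixed Boolean function $\varphi$ such that the smallest DNF formula for
$$\bigwedge_{i=1}^{k-r+1}\varphi(x_i,\dots,x_{i+r-1})$$
has $\Theta((\pi/2)^k)$ terms.

The same construction shows that 1 is the only rational number in $[1,q)$ with which rates can be effectively compared.

**Theorem 4.** *Fix any feature system and any $\lambda\in(1,q)$ that is computable in sublinear space. Given a negative grammar for an infinite SL language $L$, it is undecidable whether $\lambda(L)=\lambda$. The question whether $\lambda(L)>\lambda$ is complete for the recursively enumerable sets.*

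## 6 A Construction for Prescribed Rates

A word of an SL language cannot record the run of a Turing machine, but it can record one configuration. We arrange that consecutive configurations are linked by a chain of minimal pairs. A smallest cover must then choose a matching along the whole run, and its size reveals whether the run halts. Concatenating configurations turns these sizes into the coefficients of an equation for the rate.

The construction draws on three classical ideas: matchings can express reachability (Chandra et al., 1984), a reserved prefix synchronizes a code (Gilbert, 1960), and an expansion in a real base can prescribe a growth rate (Parry, 1960).

### 6.1 Machine Blocks

A **program** is a Turing machine that halts on every input, written in a fixed prefix-free binary code for machines.

We fix one deterministic single-tape machine $U$. Its tape is ${\vdash}\,t_1\cdots t_{n-3}\,{\dashv}$ for some $n\ge3$, where each $t_i$ holds a read-only input bit and a work symbol. The head moves at every step, the end markers are never changed, and $U$ halts rather than leave the tape. A **start configuration** has the head on $\vdash$ in the initial state, with arbitrary tape contents. From there $U$ behaves as follows.

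- If the work track is not blank, it halts, without having written, in a state reserved for this purpose.
- If the work track is blank and the input is $Py$ for a program $P$, it simulates $P$ on $(1^n,y)$. It loops forever if $P$ accepts. It halts if $P$ rejects or the work track runs out.

We use the usual simulation, which needs $O_P(s+\log n)$ cells when $P$ uses $s$ work cells. Because of the reserved state and the read-only input, *distinct start configurations never lead to the same halting configuration*.

Let $a_P(n)$ count the start configurations on this tape whose input begins with $P$ and from which $U$ never halts. This is at most the number of $y\in\{0,1\}^{n-3-|P|}$ such that $P$ accepts $(1^n,y)$. If $P$ uses $o(n)$ space, equality holds for all large $n$.

Write a configuration as a word of $n-1$ symbols. Each symbol records the contents of a cell together with one of three things: that the head is to its left, that the head is to its right, or the state of the head that is on it. Let $h_0$ be the first symbol of every start configuration. Each step of $U$ applies one of finitely many **rules** $\rho:ab\to a'b'$ to two adjacent symbols, with $b\ne b'$.

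A **token** is a configuration symbol, a rule, or the extra symbol $\star$. A **machine letter** is a set of one or two tokens. We omit the braces around singletons.

**Definition 4** (Machine Blocks)**.** Let $\mathcal P$ be a finite set of programs. A **machine block** is a new letter $\#$ followed by one of the following words:

1. a configuration;
2. for a step $u\,ab\,v\to u\,a'b'\,v$ by rule $\rho$, one of the five words
$$u\{a,\rho\}b\,v,\quad u\,\rho\,b\,v,\quad u\,\rho\{b,b'\}v,\quad u\,\rho\,b'v,\quad u\{\rho,a'\}b'v;\tag{2}$$
3. a start configuration whose input begins with a member of $\mathcal P$, with $h_0$ replaced by $\{h_0,\star\}$. Such a block is a **pendant**.

A machine block is **odd** if it has a two-token letter, and **even** otherwise. Let $g(n)$ count the even blocks of length $n$. The even blocks form a regular language that does not depend on $\mathcal P$. Hence $\sum_ng(n)x^n$ is a fixed rational function with rational coefficients. Also, $g(n)>0$ for $n\ge3$.

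Two blocks are **adjacent** if one results from the other by adding one token to one letter.

**Lemma 2** (Covers Detect Halting)**.** *The adjacency graph on machine blocks of length $n$ has no cycle of length 3 or 4. It has an independent set of size $g(n)+\sum_{P\in\mathcal P}a_P(n)$, and its vertex set is a union of that many edges and single vertices.*

*Proof.* A block has at most one two-token letter. So every edge joins an odd block to one of the two words obtained by deleting a token from that letter.

For an odd word in (2), these two words are its neighbors in the list, with the source and target of the step placed at the two ends. For a pendant, only one of the two is a block, namely its start configuration. Moreover, each word in (2) determines its step. The graph is therefore the configuration graph of $U$, with each step replaced by a path of six edges and with the pendants attached as leaves. This proves the first claim.

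We treat each component separately. Since $U$ is deterministic, there are two cases.

**(No Halting Configuration)** Suppose that the component has $c$ configurations and $j$ pendants. It has $c$ steps, and hence $3c$ even blocks and $3c+j$ odd blocks. The odd blocks are independent. Three edges cover each configuration together with the five words of its outgoing step, and $j$ single vertices cover the pendants. Both sizes equal the number of even blocks plus $j$.

**(One Halting Configuration)** The component is a tree, and all its configurations lead to the halting one. So it contains at most one start configuration, and at most one pendant. Root the tree at a configuration, choosing the neighbor of the pendant if there is one. Each odd block other than the pendant has exactly one child, and each even block other than the root is such a child. Take these parent-child edges. Then take the root, together with its pendant if present. This cover has one member for each even block, and the even blocks are independent.

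The pendants in components of the first kind are those counted by $\sum_Pa_P(n)$. Summing over components proves the lemma. □

### 6.2 From Blocks to Segments

For an integer $J\ge1$, let $\Gamma$ consist of the machine letters, two letters $\circ$ and $\bullet$, and the **initial letters** $\#,\beta_1,\dots,\beta_J$. The number $D$ of non-initial letters is an absolute constant. A **filler block** is some $\beta_i$ followed by a word over $\{\circ,\bullet\}$. Filler blocks are adjacent to nothing.

**Definition 5** (Code)**.** A **code** of length $m$ is an injection $\gamma:\Gamma\to\Sigma^m$, extended to words letter by letter, with two properties.

- **(C1)** In a concatenation of codewords, a codeword occurs only at offsets divisible by $m$.
- **(C2)** Two codewords differ in exactly one position if and only if they encode machine letters that differ by the addition of one token. In that position they have $\mathtt0$ and $\mathtt1$.

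**Lemma 3** (Existence of Codes)**.** *There is a constant $C$ such that a code of length $m$ exists whenever $J+4\le q^{m-C\sqrt m}$.*

*Proof.* Let $h=\lceil\sqrt m\rceil$. Every codeword has $\mathtt1$ in positions $1,\dots,h$. It has $\mathtt0$ in positions $h+1,2h+1,3h+1,\dots$ and in position $m$. Then $\mathtt1^h$ occurs in a concatenation only at the start of a codeword, which gives (C1).

Reserve one further position for each token. It holds $\mathtt1$ if the letter contains that token, and $\mathtt0$ otherwise. The remaining $m'=m-O(\sqrt m)$ positions hold a tag. Number the segments modulo $q$, and allow as tags the $q^{m'-1}$ words whose segments sum to zero. Any two tags differ in at least two positions. Give all machine letters the same tag, and give each of the other $J+3$ letters its own. This gives (C2). □

Now fix $\mathcal P$, a code $\gamma$ of length $m$, and a finite set of filler blocks, $f(n)$ of them of length $n$. Let $\mathcal B$ consist of these filler blocks and all machine blocks. Let $\mathcal B_n$ be the blocks of length $n$, and put
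$$\tau_n=g(n)+\sum_{P\in\mathcal P}a_P(n)+f(n).\tag{3}$$
By Lemma 2, $\tau_n\le|\mathcal B_n|\le(J+1)D^n$.

**Lemma 4** (Assembly)**.** *Let $L$ be the set of substrings of words in $\gamma(\mathcal B^*)$. From the data above, one can compute a negative grammar that defines $L$ under successor. If $\Lambda>D$ satisfies $\sum_n\tau_n\Lambda^{-n}=1$, then $p_L(k)=\Theta(\Lambda^{k/m})$.*

*Proof.* **(Locality)** For a word $w$ of machine letters, $\#w$ is a machine block exactly when three conditions hold:

- every letter containing a rule begins one of the five two-letter patterns in (2);
- every letter containing $\star$ is $\{h_0,\star\}$, and the input bits after it begin with a member of $\mathcal P$;
- restoring $ab$ for each pattern and erasing $\star$ leaves a configuration.

Each restored piece contains the head, so at most one such piece can occur. All three conditions can be checked in windows of bounded length, given the two ends of the word. We can therefore compute a number $K$, larger than the length of every chosen filler block, such that splicing two machine blocks along a common substring of length $K$ gives a machine block.

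The same splicing property holds for $\mathcal B^*$. If the common substring contains an initial letter, cut both words there. Otherwise it lies inside a machine block in each word.

Now let $xy,yz\in L$ with $|y|=m(K+1)$, and choose words of $\gamma(\mathcal B^*)$ containing them. In the first, $y$ contains $K$ consecutive codewords. By (C1), these are also aligned in the second. Splicing along them shows that $xyz\in L$. This is suffix substitution closure (cf. Rogers and Pullum, 2011).

By induction on length, a word of length at least $r=m(K+1)+1$ lies in $L$ exactly when all its substrings of length $r$ do. The required grammar bans $\Sigma^r\setminus L_r$. It is computable because we have a finite automaton for $\mathcal B$.

**(Counting)** Put
$$u_N=\sum_{n_1+\dots+n_t=N}\tau_{n_1}\cdots\tau_{n_t},\qquad u_0=1.$$
The numbers $\tau_n\Lambda^{-n}$ form a probability distribution with finite mean, and they are positive for all $n\ge3$. For such a distribution, the renewal theorem (Erdős et al., 1949) says that $u_N\Lambda^{-N}$ tends to the reciprocal of the mean. So $u_N=\Theta(\Lambda^N)$.

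By (C2), two words of $\gamma(\mathcal B_n)$ differ in exactly one position precisely when their blocks are adjacent. Such a pair is a box, because $\{\mathtt0,\mathtt1\}$ is a natural class. A box with three or more words contains a 3-cycle or a 4-cycle of one-position changes, which Lemma 2 excludes. Thus the boxes inside $\gamma(\mathcal B_n)$ are exactly the encoded vertices and edges.

By Lemma 2, $\gamma(\mathcal B_n)$ is therefore a union of $\tau_n$ boxes. It also contains a set $I_n$ of $\tau_n$ words, no two of which lie in a common box inside $\gamma(\mathcal B_n)$.

**(Lower Bound)** Let $N\ge1$. Let $F$ be the union of the sets $I_{n_1}\cdots I_{n_t}\gamma(\#)$ with $n_1+\dots+n_t=N$. Initial letters determine the division into blocks, so $F$ consists of $u_N$ words of $L_{m(N+1)}$. We show that a box inside $L$ contains at most one of them.

Fix $Z=\gamma(\mathcal B_{n_1}\cdots\mathcal B_{n_t}\#)$, and suppose that $w\in L$ differs in exactly one position from a word of $Z$. At least one codeword is left intact. By (C1), $w$ is then aligned in any word of $\gamma(\mathcal B^*)$ that contains it, so it encodes a substring of a word in $\mathcal B^*$. By (C2), the change replaced one machine letter by another. The initial letters, which include the first and last letters, have not moved. They still delimit whole blocks of lengths $n_1,\dots,n_t$, and so $w\in Z$.

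A box is connected under one-position changes. Hence a box inside $L$ that meets $Z$ is contained in $Z$. Its $i$th piece is a box inside $\gamma(\mathcal B_{n_i})$, which contains at most one word of $I_{n_i}$. The box therefore contains at most one word of $F$, and $p_L(m(N+1))\ge u_N$.

Every word of $L$ can be extended to the right, so $p_L$ is nondecreasing by Lemma 1(2). Thus $p_L(k)=\Omega(\Lambda^{k/m})$.

**(Upper Bound)** Let $X_N$ be the set of substrings of length $N$ of words in $\mathcal B^*$. At most $D^N$ of them contain no initial letter. Every other one has the form $xwz$, where $x$ precedes the first initial letter, $z$ begins at the last initial letter, and $w\in\mathcal B^*$.

Replacing $w$ by any word of $\mathcal B^*$ of the same length $j$ gives another member of $X_N$. The encodings of all these middle parts form a union of $u_j$ boxes. Treating each pair $(x,z)$ separately, we obtain
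$$\mathrm{cov}(\gamma(X_N))\le D^N+(J+1)\sum_{i+j+l=N}D^{i+l}u_j=O(\Lambda^N),$$
since $D<\Lambda$. For $N=\lceil k/m\rceil+1$, the words of $L_k$ are exactly the substrings of length $k$ that start in the first $m$ positions of a word of $\gamma(X_N)$. By Lemma 1(2), $p_L(k)\le m\cdot\mathrm{cov}(\gamma(X_N))=O(\Lambda^{k/m})$. □

### 6.3 Choosing the Digits

It remains to choose the $\tau_n$ so that the equation in Lemma 4 has a prescribed root. The greedy expansion in base $\Lambda$ carries a remainder of linearly many bits, which need not fit on the tape of $U$. We instead use a few very large digits.

**Lemma 5** (Sparse Expansions)**.** *Let $\Lambda\ge2$ and $R\in[0,1]$ be computable in sublinear space. There are integers $0\le d_n\le2\Lambda\cdot2^{n/2}$, computable from $1^n$ in space $o(n)$, such that $\sum_{n\ge1}d_n\Lambda^{-n}=R$.*

*Proof.* Fix an integer $b\ge2\log_2\Lambda$. Put $n_0=0$ and $n_j=n_{j-1}+1+\lfloor n_{j-1}/b\rfloor$. Only $O(\log n)$ of the $n_j$ are at most $n$, and
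$$\Lambda^{n_j-n_{j-1}}\le\Lambda\cdot2^{n_j/2}.$$

We choose integers $e_j\ge0$ so that the remainder $R_j=R-\sum_{1\le i\le j}e_i\Lambda^{-n_i}$ lies in $[0,2\Lambda^{-n_j}]$. This holds for $j=0$. For $j\ge1$, let
$$x_j=R_{j-1}\Lambda^{n_j}=R\Lambda^{n_j}-\sum_{1\le i<j}e_i\Lambda^{n_j-n_i}.\tag{4}$$
By induction, $0\le x_j\le2\Lambda\cdot2^{n_j/2}$. Given any integer $z_j$ with $|z_j-x_j|\le1$, set $e_j=\max(z_j-1,0)$. Then $0\le x_j-e_j\le2$, which gives the required bounds on both $R_j$ and $e_j$. Put $d_{n_j}=e_j$, and let all other $d_n$ be zero. The series sums to $R$.

We now specify $z_j$. The right side of (4) is a polynomial in $R$ and $\Lambda$, of degree at most $n_j+1$ and with coefficients of magnitude $2^{O(n_j)}$. So there is a constant $C'$, independent of $j$, such that replacing $R$ and $\Lambda$ by their approximations to $C'n_j$ bits changes its value by at most $1/2$. Evaluate the polynomial exactly at those approximations, and round to a nearest integer $z_j$.

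By §2.3, one logarithmic-space procedure computes $e_j$ from $1^{n_j}$, the two approximations, and $e_1,\dots,e_{j-1}$. We do not store these inputs, but recompute each of their bits when it is needed. For $n_j\le n$, the recursion has depth $O(\log n)$ and uses $O(\log n)$ cells per level. At most one call to the machine for $R$ or $\Lambda$ is active at a time, and it uses $o(n)$ cells. The total is $O(\log^2n)+o(n)=o(n)$. □

### 6.4 Proofs of the Main Results

*Proof of Theorem 3.* For $\lambda=1$, take $L=\Sigma^*$. Otherwise $1<\lambda<q$. We can then choose $m$ so large that $\Lambda=\lambda^m\ge3D$ and that Lemma 3 supplies a code of length $m$ for $J=\lceil4\Lambda\rceil$. Since $g(n)\le D^n$, we have
$$R:=1-\sum_ng(n)\Lambda^{-n}\in[1/2,1].$$
Both $\Lambda$ and $R$ are rational functions of $\lambda$, so both are computable in sublinear space. Let $d_n$ be the digits from Lemma 5.

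Let $P$ accept $(1^n,y)$ exactly when $y$, read as a binary numeral, is less than $d_n$. Take $\mathcal P=\{P\}$. Then $a_P(n)\le d_n$ for every $n$. Equality holds for all large $n$, because $P$ uses $o(n)$ space and eventually $d_n\le2^{n-3-|P|}$.

Choose $f(n)=d_n-a_P(n)$ filler blocks of each length $n$. This is a finite set, and enough blocks are available because $d_n\le J2^{n-1}$. By (3), $\tau_n=g(n)+d_n$, and so $\sum_n\tau_n\Lambda^{-n}=1$. Lemma 4 gives a grammar whose language has $p_L(k)=\Theta(\Lambda^{k/m})=\Theta(\lambda^k)$. □

*Proof of Theorem 4.* Fix the code, the program $P$ and the filler blocks just constructed for $\lambda$. Given a Turing machine $M$, construct a program $P'\ne P$ that uses logarithmic space and accepts $(1^n,y)$ exactly when $M$ halts on the empty input within $\log_2n$ steps. Apply Lemma 4 with $\mathcal P=\{P,P'\}$ to compute a grammar for a language $L'$. Its coefficients are $\tau'_n=\tau_n+a_{P'}(n)$.

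If $M$ never halts, then $\tau'_n=\tau_n$ for all $n$, and $\lambda(L')=\lambda$.

If $M$ halts, then $a_{P'}(n)>0$ for large $n$. The sum $\sum_n\tau'_nx^{-n}$ is then finite and greater than 1 at $x=\Lambda$, and it decreases continuously to 0 as $x$ grows. It equals 1 at some $\Lambda'>\Lambda$, and Lemma 4 gives $\lambda(L')=(\Lambda')^{1/m}>\lambda$.

Either question in the theorem therefore decides the halting problem. By Theorem 2, the condition $\lambda(L)>\lambda$ is recursively enumerable. □

## 7 Example: Samala Sibilant Harmony

Exponential growth already arises in Payne's running example. Samala requires the sibilants in a word to agree in anteriority (Hansson, 2010). Take the features STR and ANT with four segments: the sibilants [s] and [ʃ], and the non-sibilants [t] and [x]. Of these, [s] and [t] are [+ANT]. Under precedence, two bans define the language $L=\{\text{s},\text{t},\text{x}\}^*\cup\{\text{ʃ},\text{t},\text{x}\}^*$. A negative grammar of width $k\ge2$ needs at most $k(k-1)$ elements, whereas
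$$p_L(k)=2^{k+1}-k-2.$$

For the upper bound, use the $k$ subfactors that have one empty bundle and [−STR] elsewhere. For each set $S$ of at least two positions and each sign $\alpha$, add the subfactor with [$\alpha$ANT] on $S$ and [−STR] elsewhere.

For the lower bound, take the words with [s] on a nonempty set of positions and [x] elsewhere. Add the words with [ʃ] on at least two positions and [t] elsewhere. There are $2^{k+1}-k-2$ such words. The only natural class containing both [s] and [x], or both [ʃ] and [t], is $\Sigma$. So a box containing two of these words allows [s] in one position and [ʃ] in another, and is not contained in $L$.

At $k=10$, the positive grammar needs 2,036 elements and the negative grammar at most 90. The rate is $2=\mathrm{cov}^*(\{\text{s},\text{t},\text{x}\})$, in agreement with Theorem 1. The growth is due to the transparent segments: over an inventory of sibilants alone, two subfactors suffice for every $k$.

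## 8 Discussion

Payne's learner seeks the *most general* subfactors, whereas we have counted the *fewest*. Theorem 3 shows that these goals can be exponentially far apart, and that no finite-state pruning of the learner's output closes the gap.

Let $L$ be an SL language of width $r$. Call a subfactor of length at least $r$ **admissible** if its box lies in $L$. It is **most general** if it ceases to be admissible when any feature value is erased. On the sample $L_k$, the third criterion of Payne's learning problem forces the learned positive grammar to contain every most general $k$-subfactor.

**Corollary 1.** *Suppose that $\lambda(L)$ is not an algebraic integer, as when it is $3/2$ or $\pi/2$. For each $k\ge r$, let $G_k$ be a positive grammar of width $k$ defining $L$, and suppose that $\bigcup_kG_k$ is a regular language over the alphabet of bundles. Then there is an $\varepsilon>0$ such that $|G_k|\ge(1+\varepsilon)^kp_L(k)$ for infinitely many $k$. This applies in particular when $G_k$ consists of all most general $k$-subfactors.*

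*Proof.* The number $\limsup_k|G_k|^{1/k}$ is the Perron–Frobenius eigenvalue of a trim deterministic automaton, and hence an algebraic integer. It is at least $\lambda(L)$, so it is strictly larger. For the last claim, admissibility can be checked on windows of $r$ bundles, so the admissible subfactors form a regular language. Removing those that arise from an admissible subfactor by adding one feature value preserves regularity. □

Two limits of our results should be noted. First, we have not characterized the successor rates exactly. Some restriction beyond computability is necessary: Theorem 2 enumerates the rates in a uniformly computable way, so diagonalization yields a computable number in $[1,q)$ that is not a rate. We do not know whether every polynomial-time computable number in this interval is one. Second, the languages of §6 have very large width and are not proposed as phonological patterns. It remains open how small the width and the inventory can be while still producing a transcendental rate.

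## 9 Conclusion

We have determined how the size of the smallest positive grammar can grow when its width exceeds what the language requires. Under precedence, the rate is the fractional number of natural classes needed to cover some set of segments. Under successor, the rate is computable, but it can be any number in $[1,q)$ that is computable in sublinear space, and it cannot be effectively compared with any rational in $(1,q)$. Negative grammars grow polynomially under both models.

## A Proof of Theorem 1

*Proof.* Call $A\subseteq\Sigma$ **saturated** if, for some words $u$ and $v$, it is maximal under inclusion subject to $uA^*v\subseteq L$. Let $\mu$ be the largest value of $\mathrm{cov}^*(A)$ over saturated sets $A$. We show that $\lambda(L)=\mu$.

**(Upper Bound)** Every language closed under subsequences is a finite union of products whose factors have the form $\{\sigma,\epsilon\}$ or $A^*$, where $\epsilon$ is the empty word (Abdulla et al., 2004). Take such a representation of $L$. Enlarge the sets $A$ for as long as each product remains inside $L$.

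Every set $A$ that now occurs is saturated. To see this, write its product as $XA^*Y$. For each segment $z\notin A$, there are $u_z\in X$ and $v_z\in Y$ with $u_z(A\cup\{z\})^*v_z\not\subseteq L$. Any finitely many words of such a product are subsequences of a single word of that product. So choose $u\in X$ containing every $u_z$, and $v\in Y$ containing every $v_z$. Since $L$ is closed under subsequences, $u$ and $v$ witness that $A$ is saturated.

As $L$ is infinite, one of these sets is nonempty, so $\mu\ge1$. Fixing the length contributed by each factor expresses $L_k$ as a union of $k^{O(1)}$ sets. Each is a concatenation of single segments and powers of saturated sets. Lemma 1 gives $p_L(k)\le k^{O(1)}\mu^k$.

**(Lower Bound)** Let $A$ be saturated, with witnesses $u,v$ and with $\mathrm{cov}^*(A)=\mu$. For each $z\notin A$, choose $w_z\in(A\cup\{z\})^*$ with $uw_zv\notin L$. Let $h$ bound the lengths of the $w_z$, and let $s$ be a word listing the segments of $A$.

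Fix $\ell\ge1$. For large $k$, consider the words of length $k$ of the form
$$u\;y_1s\;y_2s\cdots y_ts\;s'\,v,\qquad y_i\in\Sigma^\ell,$$
where $s'\in A^*$ is a fixed word of length less than $\ell+|A|$. Thus $t=k/(\ell+|A|)-O(1)$. Let $Y$ be the set of words $y_1\cdots y_t$ for which the displayed word lies in $L$. Then $A^{\ell t}\subseteq Y$, and $\mathrm{cov}^*(Y)\le p_L(k)$ by Lemma 1.

Let $B$ be a box inside $Y$, and let $z\notin A$. Suppose that $B$ allows $z$ somewhere in each of $h$ different groups $y_i$. Choosing $z$ in all of them gives a word of $L$ that contains $u(zs)^hv$, and hence $uw_zv$, as a subsequence. This is impossible. So in all but at most $qh\ell$ positions, the natural class of $B$ is contained in $A$.

Take a packing of $A$ of total weight $\mu$. Weight each word of $A^{\ell t}$ by the product of the weights of its segments, and give the other words of $Y$ weight zero. The total weight is $\mu^{\ell t}$, while every box inside $Y$ has weight at most $\mu^{qh\ell}$. Hence $p_L(k)\ge\mu^{\ell t-qh\ell}$, and
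$$\liminf_{k\to\infty}p_L(k)^{1/k}\ge\mu^{\ell/(\ell+|A|)}.$$
Letting $\ell$ grow gives $\lambda(L)=\mu$.

**(Realization)** For any nonempty $A\subseteq\Sigma$, the language $A^*$ is SP. By Lemma 1, its rate is $\mathrm{cov}^*(A)$. □
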